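\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\title{Average entropy of random states below an energy cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Page's formula gives the average entanglement entropy of a pure state drawn from a whole bipartite Hilbert space. We extend it, exactly and for arbitrary spectra, to states drawn from the subspace $H_A+H_B\le E$ of two non-interacting systems. The result contains both Page's formula and the recent formula of Sohail and Wei for the Bogoliubov-Kubo-Mori (BKM) ensemble. We then determine when one such cutoff is more entangled than another with the same number $N$ of accessible states, on average and for all entanglement monotones at once. The criterion is the dominance order of two strict partitions. When $N$ is a triangular number, the most entangled cutoff gives a BKM ensemble. Finally, we couple two large systems of equal dimension, with continuous limiting spectral distributions, by an interaction of vanishing mean square. We find the average entropy up to $o(1)$ for every cutoff that keeps a positive fraction of the states. If the two distributions are equal and symmetric, a random state of negative energy has asymptotically the BKM entanglement spectrum.
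\end{abstract}

\noindent\textbf{Keywords:} Page's formula; energy cutoff; Bogoliubov-Kubo-Mori ensemble; Young diagrams; entanglement monotones; random matrices

\section{Introduction and main results}\label{sec:main}

The entanglement of a random pure state is the usual reference for the entanglement produced by chaotic dynamics and by quantum circuits. In statistical mechanics, however, a random state is not drawn from the whole Hilbert space. It is drawn from the subspace left accessible by a constraint, most often a constraint on energy~\cite{GLTZ,PSW}.

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of the reduced density matrix of a bipartite pure state, and let
\begin{equation}\label{eq:S}
S=-\sum_{i=1}^m\lambda_i\ln\lambda_i .
\end{equation}
For a uniformly random state in $\mathbb C^m\otimes\mathbb C^n$ with $m\le n$, Page's formula~\cite{Page,Foong} reads
\begin{equation}\label{eq:page}
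\E[S]=\sum_{k=n+1}^{mn}\frac1k-\frac{m-1}{2n}.
\end{equation}
Exact averages are also known for the Bures-Hall ensemble~\cite{Kumar,Wei}, for fermionic Gaussian states~\cite{BHK}, and for a fixed conserved charge~\cite{BD,Review}, where the subspace is a direct sum of unconstrained blocks. A bound on the energy does not split the space into such blocks.

A recent addition to the list is the Bogoliubov-Kubo-Mori (BKM) ensemble, which Miller~\cite{Miller} obtained from the Hessian of the entropy. With $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$, its eigenvalue density on the simplex is proportional to
\begin{equation}\label{eq:BKM}
\Delta(\lambda)\,\Delta(\ln\lambda)\prod_{i=1}^m\lambda_i^{\alpha},\qquad\alpha>-1 .
\end{equation}
Miller treated $\alpha=-1/2$, sampled the ensemble from triangular matrices, and found $\E[S]=\ln m-\gamma-\ln2+\frac12+o(1)$, where $\gamma$ is Euler's constant. Sohail and Wei~\cite{SW} computed $\E[S]$ exactly for all $m$ and $\alpha$, using only the normalization constant.

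Our starting point is that a triangular matrix is also the table of amplitudes of two resonant oscillators with bounded total energy. The formula of~\cite{SW} is therefore a Page formula for one particular energy cutoff. In this work we solve all cutoffs of two non-interacting systems, and we find what distinguishes the BKM ensemble among them.

Let $H_A$ and $H_B$ have eigenvalues $\epsilon_1^A\le\epsilon_2^A\le\dots$ and $\epsilon_1^B\le\epsilon_2^B\le\dots$, with orthonormal eigenvectors $|i\rangle$ and $|j\rangle$. A \emph{cutoff ensemble} is the uniform distribution on the unit sphere of
\begin{equation}\label{eq:D}
\operatorname{span}\{|i\rangle\otimes|j\rangle:(i,j)\in D\},\qquad D=\{(i,j):\epsilon^A_i+\epsilon^B_j\le E\}.
\end{equation}
We assume that the number $N=|D|$ of accessible states is finite and positive. The set $D$ is a Young diagram. We denote its row lengths by $n_1\ge n_2\ge\dots$, padded with zeros. Every Young diagram occurs, as the choice $\epsilon_i^A=-n_i$, $\epsilon_j^B=j$, $E=0$ shows.

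Let $c_s$ be the number of boxes of $D$ on the antidiagonal $i+j-1=s$, and put
\begin{equation}\label{eq:mu}
m=\max_s c_s,\qquad\mu_j=\#\{s:c_s\ge j\},\qquad a_j=\mu_j-m+j\qquad(1\le j\le m).
\end{equation}
Lemma~\ref{l:law} shows that $\mu_1>\dots>\mu_m>0$ is a strict partition of $N$, that the Schmidt rank is almost surely $m$, and that the ordered spectrum has the density
\begin{equation}\label{eq:f}
f_a(\lambda)=\frac{\Gamma(N)}{C(a)}\,\delta\Big(1-\sum_i\lambda_i\Big)\,\Delta(\lambda)\det\big(\lambda_i^{a_j-1}\big)_{i,j=1}^m ,
\end{equation}
where
\begin{equation}\label{eq:C}
C(a)=\Delta(a)\prod_{j=1}^m\Gamma(a_j),\qquad N=\sum_{j=1}^m a_j+\frac{m(m-1)}2 .
\end{equation}
These formulas make sense for all real $a\in(0,\infty)^m$, with coinciding parameters handled by continuity. The choice $a_1=\dots=a_m=\alpha+1$ gives~\eqref{eq:BKM}. The corresponding density without the trace constraint, on $x_1>\dots>x_m>0$, is
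\begin{equation}\label{eq:g}
g_a(x)=\frac{1}{C(a)}\,\Delta(x)\det\big(x_i^{a_j-1}\big)_{i,j=1}^m\prod_{i=1}^m\ee^{-x_i}.
\end{equation}

We first record that all moments follow from the normalization constant once the parameters $a_j$ vary independently.

\begin{proposition}\label{p:mom}
Let $a\in(0,\infty)^m$ and $l>0$. Under~\eqref{eq:g}, the spectral moment $R_l=\sum_ix_i^l$ has the average
\begin{equation}\label{eq:Rl}
\E[R_l]=\frac1{2\pi\ii\,l}\oint\frac{\Gamma(z+l)}{\Gamma(z)}\prod_{j=1}^m\Big(1+\frac l{z-a_j}\Big)\dd z ,
\end{equation}
where the contour lies in $\operatorname{Re}z>0$ and encircles all $a_j$. Under~\eqref{eq:f}, for every integer $k\ge1$,
\begin{equation}\label{eq:Sk}
\E[S^k]=\frac{\Gamma(N)}{C(a)}\Big(-\sum_{j=1}^m\partial_{a_j}\ee^{\partial_{a_j}}\Big)^{k}\,\frac{C(a)}{\Gamma(N)} .
\end{equation}
Here $\ee^{\partial_{a_j}}$ increases $a_j$ by one, $N$ is the function of $a$ in~\eqref{eq:C}, and the right side extends continuously to coinciding parameters.
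\end{proposition}

Proposition~\ref{p:mom} is proved in Section~\ref{sec:P1}. It leads to our first main result, in which $\psi_i$ denotes the polygamma function of order $i$.

\begin{theorem}\label{t:page}
For every cutoff ensemble, and more generally for~\eqref{eq:f} with any $a\in(0,\infty)^m$,
\begin{equation}\label{eq:main}
\E[S]=\frac1N\sum_{k=1}^\infty\Big(\Phi(k)-k+m-\frac N{k+N}\Big)-\frac{m(m-1)}{2N},\qquad\Phi(k)=k\prod_{j=1}^m\frac{k+a_j-1}{k+a_j}.
\end{equation}
Equivalently, if $z\prod_j\big(1+\frac1{z-a_j}\big)=z+m+\sum_{b,i}q_{b,i}(z-b)^{-i-1}$ is the partial fraction expansion, then
\begin{equation}\label{eq:finite}
\E[S]=\psi_0(N+1)-\frac1N\sum_{b,i}\frac{q_{b,i}}{i!}\,\psi_i(b+1)-\frac{m(m-1)}{2N}.
\end{equation}
For a cutoff with at most $r$ nonempty rows, $m$ and $\Phi$ are given directly by the row lengths:
\begin{equation}\label{eq:rows}
m=\min_{1\le i\le r+1}(i-1+n_i),\qquad\Phi(k)=(k-m+r)\prod_{i=1}^r\Big(1-\frac1{k-m+i+n_i}\Big).
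\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:T1}. Three special cases follow, and their short verifications are in Appendix~\ref{app}.

\medskip
\noindent$\blacktriangleright$ \emph{No constraint.} For the $m\times n$ rectangle, \eqref{eq:main} is Page's formula~\eqref{eq:page}.

\medskip
\noindent$\blacktriangleright$ \emph{Equal level spacings.} If $A$ has $m$ equally spaced levels and $B$ is an oscillator with the same spacing, one obtains the rows $n_i=m+\alpha+1-i$, $i\le m$, for any integer $\alpha\ge0$. This is the BKM ensemble. For all real $\alpha>-1$,
\begin{equation}\label{eq:SW}
\E[S]=\psi_0(N+1)-\frac1N\sum_{i=0}^{m-1}\bigg((\alpha+1)\binom m{i+1}+\binom m{i+2}\bigg)\frac{\psi_i(\alpha+2)}{i!}-\frac{m(m-1)}{2N},
\end{equation}
which is the main result of~\cite{SW}. The constant called $\beta$ there is the number $N$ of accessible states.

\medskip
\noindent$\blacktriangleright$ \emph{Blockade.} Let each side have $p$ low states and $n-p$ excited states, with $p<n\le2p$, and forbid both sides from being excited together. Then $N=p(2n-p)$ and
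\begin{equation}\label{eq:block}
\E[S]=\psi_0(N+1)-\psi_0(p+1)-\frac{p^2(n-p)}N\,\psi_1(p+1)-\frac{n(n-1)}{2N}.
\end{equation}
Consecutive Fibonacci numbers $p,n$ describe an open Rydberg-blockaded chain cut in the middle. Its large-size limit was analysed in~\cite{MCL}, and~\eqref{eq:block} holds at every length.

\medskip
Our second main result compares different cutoffs. By an \emph{entanglement monotone} we mean a continuous, concave, unitarily invariant function $F$ of the reduced density matrix, padded with zeros to a common size~\cite{Vidal}. Examples are the entropy~\eqref{eq:S}, the R\'enyi entropies of order in $(0,1)$, the linear entropy and $1-\lambda_1$.

\begin{theorem}\label{t:order}
Consider two cutoff ensembles with the same number $N$ of accessible states, and let $\mu$ and $\mu'$ be their strict partitions~\eqref{eq:mu}. Then $\E_\mu[F]\le\E_{\mu'}[F]$ holds for every entanglement monotone $F$ if and only if
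\begin{equation}\label{eq:dom}
\mu_1+\dots+\mu_k\ \ge\ \mu'_1+\dots+\mu'_k\qquad\text{for all }k\ge1 .
\end{equation}
If~\eqref{eq:dom} holds and $\mu\ne\mu'$, then $\E_\mu[S]<\E_{\mu'}[S]$.
\end{theorem}

\begin{corollary}\label{c:max}
Let $\alpha\ge0$ be an integer and $N=m\alpha+m(m+1)/2$. Among cutoff ensembles with $N$ accessible states and Schmidt rank at most $m$, the BKM ensemble~\eqref{eq:BKM} maximizes the average of every entanglement monotone. Every maximizer of $\E[S]$ has the spectral density~\eqref{eq:BKM}. For $\alpha=0$ the restriction on the rank holds automatically.
\end{corollary}

Both statements are proved in Section~\ref{sec:T2}. In~\cite{Miller,SW}, the BKM ensemble is seen to have a smaller average entropy than the unconstrained ensemble of the same rank. Corollary~\ref{c:max} shows that at a fixed number of accessible states it is instead the most entangled cutoff ensemble. This characterizes it without reference to a metric.

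The third main result allows the two systems to interact.

\begin{theorem}\label{t:limit}
Let $H=H_A\otimes I+I\otimes H_B+V$ be Hermitian operators on $\mathbb C^d\otimes\mathbb C^d$, with $d\to\infty$. Assume that the empirical eigenvalue distributions of $H_A$ and $H_B$ converge weakly to laws with continuous distribution functions $G_A$ and $G_B$, and that $d^{-2}\tr V^2\to0$. Fix $E$ such that $\nu=\int G_B(E-\epsilon)\dd G_A(\epsilon)>0$, and put
\[
h(\epsilon)=G_A(\epsilon)+G_B(E-\epsilon),\qquad\kappa=\inf_\epsilon h(\epsilon),\qquad
\phi(t)=(t-\kappa+1)\exp\Big(-\int\frac{\dd G_A(\epsilon)}{t-\kappa+h(\epsilon)}\Big).
\]
Then a uniformly random state in the spectral subspace $H\le E$ satisfies
\begin{equation}\label{eq:limit}
\E[S]=\ln(\nu d)-\frac{\kappa^2}{2\nu}+\frac1\nu\int_0^\infty\Big(\phi(t)-t+\kappa-\frac\nu{1+t}\Big)\dd t+o(1).
\end{equation}
\end{theorem}

\begin{corollary}\label{c:univ}
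In Theorem~\ref{t:limit}, suppose that $h\equiv1$. This holds in particular when $E=0$ and the two limiting laws are equal and symmetric about zero. Then
\begin{equation}\label{eq:univ}
\E[S]=\ln d-\gamma-\ln2+\tfrac12+o(1).
\end{equation}
Moreover, the spectrum $\lambda$ can be coupled with a BKM spectrum $\lambda^*$ of parameters $m=d$, $\alpha=0$ so that $\E\sum_i|\lambda_i-\lambda_i^*|\to0$.
\end{corollary}

\begin{corollary}\label{c:bound}
As $N\to\infty$, the largest average entropy of a cutoff ensemble~\eqref{eq:D} with $N$ accessible states is
\[
\tfrac12\ln N-\gamma-\tfrac12\ln2+\tfrac12+o(1)=\tfrac12\ln N-0.4237\ldots+o(1).
\]
\end{corollary}

These three statements are proved in Section~\ref{sec:T3}. As an illustration, take an open chain of $2L$ qubits with a traceless, translation-invariant, nearest-neighbour Hamiltonian whose spectral variance grows linearly in $L$, and divide the Hamiltonian by $\sqrt L$. Each half has a Gaussian limiting density of states~\cite{KLW}, and the bond across the middle has vanishing norm. Corollary~\ref{c:univ} therefore applies. For any such chain, integrable or not, a random superposition of the negative-energy eigenstates has asymptotically the BKM entanglement spectrum.

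Several ingredients come from earlier work. The density~\eqref{eq:g} for triangular and staircase Gaussian matrices of full rank is due to Adler, van Moerbeke and Wang~\cite{AvMW}, Cheliotis~\cite{Cheliotis}, and Forrester and Wang~\cite{FW}. We rederive it by the rank-one recursion of~\cite{FR,FW}, because a general cutoff may be rank deficient on both sides. The partition $\mu$ is known in rook theory, where it classifies Young diagrams with equal rook numbers~\cite{FS,GJW}. Integer moments and limiting spectra of Young-shaped random matrices were studied in~\cite{DH,FeraySniady,CLM}. The parameter shift behind~\eqref{eq:Rl} is the device used in Frobenius' formula for the character of a cycle~\cite[Section I.7]{Macdonald}, and the route from spectral moments to entropy follows~\cite{SW}. We have not found Theorems~\ref{t:page}--\ref{t:limit} in the literature. Our results concern one-sided cutoffs, and we give no formula for an energy window with two edges.

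\section{Derivation of the main results}\label{sec:proof}

Section~\ref{sec:aux} contains four lemmas on the densities~\eqref{eq:f} and~\eqref{eq:g}. The later subsections prove the main results in the order in which they were stated.

\subsection{Technical preliminaries}\label{sec:aux}

A standard complex Gaussian variable has $\E|z|^2=1$. We write $\mathrm{Gamma}(b)$ for the gamma law of shape $b$ and unit scale, and $\mathrm{Gamma}(0)$ for the point mass at zero.

By Andr\'eief's identity~\cite{Forrester}, for all $a\in(0,\infty)^m$,
\begin{equation}\label{eq:norm}
\int_{x_1>\dots>x_m>0}\Delta(x)\det\big(x_i^{a_j-1}\big)\prod_i\ee^{-x_i}\dd x=\det\big(\Gamma(a_j+m-i)\big)=C(a),
\end{equation}
since $\Gamma(a+k)/\Gamma(a)$ is a monic polynomial of degree $k$. The Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ} states that
\begin{equation}\label{eq:HCIZ}
\frac{\det\big(x_i^{a_j}\big)}{\Delta(a)}=\frac{\Delta(\ln x)}{\prod_{j=1}^m\Gamma(j)}\int_{U(m)}\prod_{i=1}^mx_i^{\,\sum_j|U_{ij}|^2a_j}\dd U,
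\end{equation}
where $\mathrm dU$ is the Haar probability measure. All exponents on the right lie between $\min_ja_j$ and $\max_ja_j$. Thus $g_a$ is a positive probability density for every $a\in(0,\infty)^m$, and it is symmetric in $a$. By dominated convergence, it depends continuously on $a$ in $L^1$, even with a polynomial weight. It therefore suffices to prove integral identities for distinct parameters. Formula~\eqref{eq:HCIZ} also shows that equal parameters give~\eqref{eq:BKM}.

The first lemma is the standard removal of the trace constraint~\cite{Page,SW}.

\begin{lemma}\label{l:trace}
Let $x$ have the density $g_a$. Alternatively, let $x$ be the nonzero squared Schmidt coefficients of a standard Gaussian vector in any $N$-dimensional subspace of a bipartite space. Then $R=\sum_ix_i$ has the law $\mathrm{Gamma}(N)$ and is independent of $\lambda=x/R$. In the first case $\lambda$ has the density $f_a$, and in the second it is the spectrum of a uniformly random state of the subspace. In both cases
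\begin{equation}\label{eq:ST}
\E[S]=\psi_0(N+1)-\frac1N\E[T],\qquad T=\sum_ix_i\ln x_i .
\end{equation}
\end{lemma}

\begin{proof}
In the first case, $\Delta(x)\det(x_i^{a_j-1})$ is homogeneous of degree $N-m$, so the substitution $x=R\lambda$ factorizes the density. In the second case, use polar coordinates for the Gaussian vector. Now take the average of $T=R\ln R-RS$, using $\E[R]=N$ and $\E[R\ln R]=N\psi_0(N+1)$.
\end{proof}

The family $g_a$ is closed under the following rank-one additions.

\begin{lemma}\label{l:step}
Let $W$ be a random positive semidefinite matrix of rank $m\ge0$ whose nonzero eigenvalues have the density $g_a$. Let $v$ be a random vector. Suppose that, given $W$, the squared moduli $w_1,\dots,w_m$ of its components along the corresponding eigenvectors and the squared norm $w_{m+1}$ of its component in $\ker W$ are independent. Suppose also that $w_i\sim\mathrm{Gamma}(1)$ for $i\le m$ and $w_{m+1}\sim\mathrm{Gamma}(b)$. Then the nonzero eigenvalues of $W+vv^*$ have the density
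\[
g_{(a_1,\dots,a_m,b)}\quad\text{if }b>0,\qquad\qquad g_{(a_1+1,\dots,a_m+1)}\quad\text{if }b=0 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $a_1,\dots,a_m,b$ are distinct. Let $b>0$, and append $x_{m+1}=0$ to the eigenvalues $x=(x_1,\dots,x_m)$ of $W$. The new eigenvalues $y_1,\dots,y_{m+1}$ are determined by
\[
1-\sum_{i=1}^{m+1}\frac{w_i}{z-x_i}=\prod_{i=1}^{m+1}\frac{z-y_i}{z-x_i}.
\]
This relation is a bijection between positive $w$ and the region $y_1>x_1>y_2>\dots>x_m>y_{m+1}>0$. Comparing residues and expansions at infinity gives
\[
\frac{\partial w_i}{\partial y_j}=\frac{w_i}{y_j-x_i},\qquad\sum_iw_i=\sum_iy_i-\sum_ix_i,\qquad w_{m+1}=\frac{y_1\cdots y_{m+1}}{x_1\cdots x_m}.
\]
By Cauchy's determinant, the Jacobian $|\partial w/\partial y|$ equals $\Delta(y)/(\Delta(x)\,x_1\cdots x_m)$. The conditional density of $y$ is therefore
\[
\frac1{\Gamma(b)}\frac{\Delta(y)}{\Delta(x)}\prod_{i=1}^{m+1}y_i^{b-1}\ee^{-y_i}\prod_{i=1}^mx_i^{-b}\ee^{x_i}.
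\]
Multiply by $g_a(x)$ and integrate each $x_i$ over $(y_{i+1},y_i)$. The required integral is
\[
\det\bigg(\frac{y_i^{a_j-b}-y_{i+1}^{a_j-b}}{a_j-b}\bigg)_{i,j=1}^m=\frac{\det\big(y_i^{a_j-b}\big)_{i,j=1}^{m+1}}{\prod_{j=1}^m(a_j-b)},\qquad a_{m+1}:=b .
\]
Since $C(a)\Gamma(b)\prod_j(a_j-b)=C(a_1,\dots,a_m,b)$, the first claim follows.

For $b=0$ no eigenvalue is appended. The same computation gives the conditional density $\frac{\Delta(y)}{\Delta(x)}\prod_i\ee^{x_i-y_i}$ on $y_1>x_1>\dots>y_m>x_m$. Integrate $\det(x_i^{a_j-1})$ over $x_i\in(y_{i+1},y_i)$ with $y_{m+1}=0$. The result is $\det(y_i^{a_j})/\prod_ja_j$, which proves the second claim.
\end{proof}

\begin{lemma}\label{l:law}
For every Young diagram $D$, the numbers~\eqref{eq:mu} satisfy $a_1\ge\dots\ge a_m\ge1$, so that $\mu$ is a strict partition of $N$. The spectrum of the cutoff ensemble has the density $f_a$, and~\eqref{eq:rows} holds. If the nonzero row lengths of $D$ are distinct, then they are the parts of $\mu$.
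\end{lemma}

\begin{proof}
A standard Gaussian vector in~\eqref{eq:D} is a matrix $X$ with independent standard Gaussian entries on $D$ and zeros elsewhere. Build $D$ from its shortest nonempty row by repeatedly putting a new row on top. We claim that at each stage there are $m$ and positive integers $a_1,\dots,a_m$ such that the nonzero eigenvalues of $X^*X$ have the density $g_a$ and
\begin{equation}\label{eq:gen}
(1-q)\sum_sc_sq^s=\sum_{j=1}^m\big(q^j-q^{m+a_j}\big).
\end{equation}

The claim is trivial for the empty diagram. A new top row of length $n$ adds $vv^*$ to $X^*X$, where $v$ is standard Gaussian in $\mathbb C^n$. This space contains the range of the old $X^*X$, so Lemma~\ref{l:step} applies with $b=n-m\ge0$. The old boxes each move to the next antidiagonal. Hence the left side of~\eqref{eq:gen} is multiplied by $q$ and then increased by $q-q^{n+1}$, and it becomes
\[
\sum_{j=1}^{m+1}q^j-\sum_{j=1}^mq^{m+1+a_j}-q^{m+1+b}.
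\]
For $b>0$, this is the right side of~\eqref{eq:gen} for $(a_1,\dots,a_m,b)$. For $b=0$, the two terms $q^{m+1}$ cancel, and it is the right side for $(a_1+1,\dots,a_m+1)$. The claim follows.

Arrange the final $a_j$ in decreasing order. Dividing~\eqref{eq:gen} by $1-q$ shows that $c_s$ is the number of the nested intervals $[j,\,m+a_j-1]$ that contain $s$. Thus $\{s:c_s\ge j\}$ is the $j$th interval, and $m$ and $a$ agree with~\eqref{eq:mu}. Lemma~\ref{l:trace} now gives the density $f_a$.

The same description shows that $c_s=s$ exactly for $s\le m$. So $m+1$ is the first antidiagonal not contained in $D$. The first missing box of row $i$ lies on the antidiagonal $i+n_i$, which proves the formula for $m$ in~\eqref{eq:rows}. Counting by rows, the left side of~\eqref{eq:gen} also equals $\sum_{i\le r}(q^i-q^{i+n_i})$. We therefore have an equality of multisets,
\[
\{1,\dots,m\}\cup\{i+n_i\}_{i\le r}=\{1,\dots,r\}\cup\{m+a_j\}_{j\le m}.
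\]
Take the product of $(k-m+s-1)/(k-m+s)$ over the elements $s$ of each side, as rational functions of $k$. After telescoping, this is the formula for $\Phi$ in~\eqref{eq:rows}.

Finally, if $n_1>\dots>n_r>0=n_{r+1}$, then $m=r$ and $i+n_i$ is non-increasing. Hence $m+a_i=i+n_i$, that is, $\mu_i=n_i$.
\end{proof}

The last lemma shows that $\mu$ can be recovered from the probability of being close to low Schmidt rank.

\begin{lemma}\label{l:tail}
For a cutoff ensemble and $k\ge1$, put $\tau_k=\sum_{i>k}\lambda_i$. Then
\[
\lim_{\varepsilon\to0}\frac{\ln\mathbb P(\tau_k\le\varepsilon)}{\ln\varepsilon}=\sum_{i>k}\mu_i .
\]
\end{lemma}

\begin{proof}
Both sides vanish for $k\ge m$, so let $k<m$. We use $\lambda_2,\dots,\lambda_m$ as coordinates. The matrix $(|U_{ij}|^2)$ is doubly stochastic, and $a$ and $\lambda$ are both decreasing. By Birkhoff's theorem and the rearrangement inequality, the integrand in~\eqref{eq:HCIZ} at $x=\lambda$ is at most $\prod_i\lambda_i^{a_i}$. Also $\Delta(\lambda)\le\prod_i\lambda_i^{m-i}$. The density is thus at most a constant times
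\[
|\ln\lambda_m|^{m(m-1)/2}\prod_i\lambda_i^{\mu_i-1}.
\]
Integration over $\lambda_{k+1},\dots,\lambda_m\le\varepsilon$ bounds the probability by a constant times $\varepsilon^{\sum_{i>k}\mu_i}|\ln\varepsilon|^{m(m-1)/2}$.

For the lower bound, let $J_i=[4^{-i},2\cdot4^{-i}]$ and $\varepsilon\le1$. Restrict to $\lambda_i\in J_i$ for $2\le i\le k$ and $\lambda_i\in\varepsilon J_i$ for $i>k$. On this set $\tau_k\le\varepsilon$ and $\lambda_i\ge2\lambda_{i+1}$ for all $i<m$. Hence $\Delta(\ln\lambda)$ and $\Delta(\lambda)/\prod_i\lambda_i^{m-i}$ are bounded below. Given $\eta>0$, restrict $U$ in~\eqref{eq:HCIZ} to a neighbourhood of the identity on which the $i$th exponent is at most $a_i+\eta$ for every $i$. The density is then at least a positive constant, depending on $\eta$, times $\prod_i\lambda_i^{\mu_i-1+\eta}$. So the probability is at least a constant times $\varepsilon^{\sum_{i>k}(\mu_i+\eta)}$. Since $\eta$ is arbitrary, the lemma follows.
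\end{proof}

\subsection{Proof of Proposition~\ref{p:mom}}\label{sec:P1}

\begin{proof}
Expand $\det(x_i^{a_j-1})$ over permutations. Multiplying it by $R_l$ gives the sum over $j$ of the same determinant with $a_j$ replaced by $a_j+l$. For distinct parameters, \eqref{eq:norm} therefore yields
\[
\E[R_l]=\sum_{j=1}^m\frac{C(a_1,\dots,a_j+l,\dots,a_m)}{C(a)}=\sum_{j=1}^m\frac{\Gamma(a_j+l)}{\Gamma(a_j)}\prod_{i\ne j}\frac{a_j-a_i+l}{a_j-a_i}.
\]
This is the sum of residues in~\eqref{eq:Rl}. Both sides of~\eqref{eq:Rl} are continuous in $a$, so it holds in general.

Differentiating the same determinant identity at $l=1$ gives
\[
-\sum_j\partial_{a_j}\ee^{\partial_{a_j}}\det\big(\lambda_i^{a_j-1}\big)=S\,\det\big(\lambda_i^{a_j-1}\big).
\]
The integral of $\Delta(\lambda)\det(\lambda_i^{a_j-1})$ over the ordered simplex is $C(a)/\Gamma(N)$. Applying the operator $k$ times under the integral sign, which is allowed since all $a_j>0$, proves~\eqref{eq:Sk}.
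\end{proof}

\subsection{Proof of Theorem~\ref{t:page}}\label{sec:T1}

\begin{proof}
By Lemma~\ref{l:law}, it remains to prove~\eqref{eq:main} and~\eqref{eq:finite} for the density $f_a$. As $z\to\infty$,
\begin{equation}\label{eq:inf}
z\prod_{j=1}^m\Big(1+\frac l{z-a_j}\Big)=z+ml+\frac{l\sum_ja_j+l^2\binom m2}{z}+O(z^{-2}).
\end{equation}
In particular, the rational function
\[
Q(z)=z\prod_{j=1}^m\Big(1+\frac1{z-a_j}\Big)-z-m
\]
has poles only at the $a_j$ and satisfies $Q(z)=N/z+O(z^{-2})$.

We obtain $\E[T]$ by differentiating~\eqref{eq:Rl} at $l=1$. When the derivative acts on $\Gamma(z+l)$, it produces the contour integral of $(Q(z)+z+m)\psi_0(z+1)$, to which only $Q$ contributes. In the remaining terms, the ratio of gamma functions equals $z$. By~\eqref{eq:inf}, their contribution is the derivative of $\sum_ja_j+l\binom m2$. Thus
\begin{equation}\label{eq:T}
\E[T]=\binom m2+\frac1{2\pi\ii}\oint Q(z)\,\psi_0(z+1)\dd z .
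\end{equation}
Evaluating the residues and using~\eqref{eq:ST} gives~\eqref{eq:finite}.

For the series, insert into~\eqref{eq:T} the expansion
\[
\psi_0(z+1)=\psi_0(N+1)+\sum_{k=1}^\infty\Big(\frac1{k+N}-\frac1{k+z}\Big),
\]
which converges uniformly on the contour. The residues of $Q$ sum to $N$. The function $Q(z)/(k+z)$ is $O(z^{-2})$, so its residues inside the contour sum to $-Q(-k)=\Phi(k)-k+m$. Consequently
\[
\E[T]=\binom m2+N\psi_0(N+1)-\sum_{k=1}^\infty\Big(\Phi(k)-k+m-\frac N{k+N}\Big),
\]
and~\eqref{eq:ST} gives~\eqref{eq:main}.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:order} and Corollary~\ref{c:max}}\label{sec:T2}

\begin{proof}[Proof of Theorem~\ref{t:order}]
\emph{Necessity.} By Ky Fan's principle~\cite{Bhatia}, $\tau_k$ is a concave function of the density matrix. Hence $F=\min(\tau_k,\varepsilon)$ is an entanglement monotone, and
\[
\tfrac\varepsilon2\,\mathbb P(\tau_k\le\varepsilon/2)\ \le\ \varepsilon-\E[F]\ \le\ \varepsilon\,\mathbb P(\tau_k\le\varepsilon).
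\]
If $\E_\mu[F]\le\E_{\mu'}[F]$ for all $\varepsilon$, then $\mathbb P_\mu(\tau_k\le\varepsilon)\ge\frac12\mathbb P_{\mu'}(\tau_k\le\varepsilon/2)$. Lemma~\ref{l:tail} gives $\sum_{i>k}\mu_i\le\sum_{i>k}\mu'_i$. Since both partitions sum to $N$, this is~\eqref{eq:dom}.

\emph{Reduction to one box.} Assume~\eqref{eq:dom} and $\mu\ne\mu'$. Let $p$ be the first index with $\mu_p\ne\mu'_p$, so that $\mu_p>\mu'_p$. Let $q>p$ be the first index at which the two partial sums agree again. Then $\mu_q<\mu'_q$ and $\mu_{q+1}\ge\mu'_{q+1}$. Form $\mu''$ from $\mu'$ by increasing $\mu'_p$ by one and decreasing $\mu'_q$ by one.

If $p>1$, then $\mu''_p\le\mu_p<\mu_{p-1}=\mu''_{p-1}$. Moreover
\[
\mu''_q\ge\mu_q\ge\mu_{q+1}\ge\mu''_{q+1}.
\]
The middle inequality is strict unless $\mu_q=0$, and in that case $\mu''_{q+1}=0$. So $\mu''$ is a strict partition, and it belongs to a cutoff by Lemma~\ref{l:law}. Its partial sums lie between those of $\mu'$ and $\mu$. Finitely many such moves lead from $\mu'$ to $\mu$. It therefore suffices to show that $\E_{\mu''}[F]\le\E_{\mu'}[F]$, with strict inequality for $F=S$.

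\emph{A matrix model.} Let $\mu'$ have $m$ parts and parameters $a$, so that $a_p\ge a_q\ge1$. For $b\in[0,\infty)^m$ put $W(b)=\sum_{j=1}^mv_jv_j^*$, where all entries of the vectors $v_j\in\mathbb C^m$ are independent. The first $j-1$ entries of $v_j$ are standard Gaussian, the $j$th is the square root of a $\mathrm{Gamma}(b_j)$ variable, and the others are zero. Let $b_3,\dots,b_m$ be the parameters other than $a_p$ and $a_q$, and set
\[
b'=(a_p,\,a_q,\,b_3,\dots,b_m),\qquad b''=(a_p+1,\,a_q-1,\,b_3,\dots,b_m).
\]
By Lemma~\ref{l:step} and the symmetry of $g_a$, the normalized spectrum of $W(b')$ is that of the ensemble $\mu'$. If $a_q>1$, then $W(b'')$ gives the ensemble $\mu''$ in the same way.

If $a_q=1$, strictness of $\mu''$ forces $q=m$. Then $\mu''$ has $m-1$ parts, with parameters $a_p+2,\,b_3+1,\dots,b_m+1$. The matrix $W(b'')$ again gives this ensemble. Indeed, the second step is the case $b=0$ of Lemma~\ref{l:step}. At each later step, one Gaussian direction lies in the kernel, so the appended parameter is $b_j+1$.

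\emph{Comparison.} Write $W(b)=M+Y$ with $M=v_1v_1^*+v_2v_2^*$. The matrix $M$ is supported on the first two coordinates. The matrix $Y$ is independent of $M$ and has the same law for $b'$ and $b''$. This law is invariant under unitary conjugation of the first two coordinates. Hence
\[
\E_Y\,F\Big(\frac{M+Y}{\tr M+\tr Y}\Big)=\chi(R,\xi)
\]
depends only on the eigenvalues $R\xi$ and $R(1-\xi)$ of the $2\times2$ block of $M$. Taking $M$ diagonal shows that $\chi(R,\cdot)$ is concave on $[0,1]$ and symmetric about $1/2$. It is therefore non-increasing on $[1/2,1]$. For $F=S$ it is strictly decreasing there, because the von Neumann entropy is strictly concave.

Choose $\xi\ge1/2$. For both $b'$ and $b''$, the trace $R$ has the law $\mathrm{Gamma}(a_p+a_q+1)$ and is independent of $\xi$. It remains to show that $\xi$ is stochastically strictly larger for $b''$. If $a_q=1$, then $\xi=1$ for $b''$, whereas $\xi<1$ for $b'$. Otherwise put $u=\ln(\xi/(1-\xi))$ and $\theta=(a_p-a_q)/2\ge0$. By~\eqref{eq:f}, the density of $\xi$ for $b'$ is proportional to
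\[
(2\xi-1)\big(\xi(1-\xi)\big)^{(a_p+a_q)/2-1}\,\frac{\sinh\theta u}{\theta},
\]
where the last factor is $u$ if $\theta=0$. For $b''$, $\theta$ is replaced by $\theta+1$. The ratio of the second density to the first is strictly increasing in $u$, because $z\coth z$ is strictly increasing for $z\ge0$. This gives the stochastic ordering and completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:max}]
We prove slightly more. Let $N\ge m(m+1)/2$ be arbitrary. Let $\mu^*$ be the strict partition of $N$ with $m$ parts whose parameters $a_j$ differ from each other by at most one. We claim that every strict partition $\mu$ of $N$ with at most $m$ parts satisfies~\eqref{eq:dom} with $\mu'=\mu^*$.

Otherwise, let $k$ be the first index at which~\eqref{eq:dom} fails. Then $\mu_k\le\mu_k^*-1$, and for $k<i\le m$,
\[
\mu_i\le\max\big(0,\ \mu_k^*-1-(i-k)\big)\le\mu_i^* .
\]
The parts of $\mu$ would then sum to less than $N$, a contradiction.

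By Theorem~\ref{t:order}, $\mu^*$ maximizes the average of every monotone, and it is the only partition that maximizes $\E[S]$. For $N=m\alpha+m(m+1)/2$, all its parameters equal $\alpha+1$. Finally, if $N<(m+1)(m+2)/2$, then no strict partition of $N$ has more than $m$ parts.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:limit} and Corollaries~\ref{c:univ} and~\ref{c:bound}}\label{sec:T3}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
\emph{The case $V=0$.} Since $G_A$ and $G_B$ are continuous, the empirical distribution functions converge to them uniformly. Hence $N/d^2\to\nu$ and, uniformly in $i\le d$,
\begin{equation}\label{eq:shape}
(i+n_i)/d=h(\epsilon_i^A)+o(1).
\end{equation}
We use~\eqref{eq:rows} with $r=d$. Since $h(\epsilon)\to1$ as $\epsilon\to\infty$, we have $\kappa\le1$, and~\eqref{eq:shape} gives $\liminf m/d\ge\kappa$. Conversely, fix $\epsilon$ and let $i-1$ be the number of eigenvalues of $H_A$ that are at most $\epsilon$. Then $m/d\le(i-1+n_i)/d\le h(\epsilon)+o(1)$. Thus $m/d\to\kappa$.

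Suppose that $k/d\to t>0$. The function $1/(t-\kappa+h)$ is bounded and continuous. Taking the logarithm of the product in~\eqref{eq:rows} and using~\eqref{eq:shape}, we obtain $\Phi(k)/d\to\phi(t)$.

Now rewrite~\eqref{eq:main} as
\begin{equation}\label{eq:riemann}
\E[S]=\psi_0(N+1)-\psi_0(d+1)-\frac{m(m-1)}{2N}+\frac1N\sum_{k=1}^\infty\Big(\Phi(k)-k+m-\frac N{k+d}\Big).
\end{equation}
We need a uniform bound on the summand. Let $e_1,e_2,e_3$ be the first three elementary symmetric polynomials in the numbers $1/(k+a_j)$. The Bonferroni inequalities give
\[
1-e_1\le\Phi(k)/k\le1,\qquad|\Phi(k)/k-1+e_1-e_2|\le e_3\le(m/k)^3 .
\]
The first bound implies $0\le\Phi(k)-k+m\le m\le d$. Since $a_j\le2d$, the second implies
\[
\Phi(k)-k+m=\sum_j\frac{a_j}{k+a_j}+ke_2+O\Big(\frac{d^3}{k^2}\Big)=\frac Nk+O\Big(\frac{d^3}{k^2}\Big).
\]
The summand in~\eqref{eq:riemann}, divided by $d$, is therefore bounded by a constant times $(1+k/d)^{-2}$. Dominated convergence gives~\eqref{eq:limit}.

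\emph{General $V$.} Let $H_0=H-V$. Let $P$ and $P_0$ be the spectral projections of $H$ and $H_0$ onto $(-\infty,E]$, and let $\|\cdot\|_p$ denote the Schatten norms. Suppose that $u$ and $u_0$ are eigenvectors of $H$ and $H_0$ with eigenvalues $\omega$ and $\omega_0$. Then
\[
\langle u,Vu_0\rangle=(\omega-\omega_0)\langle u,u_0\rangle,\qquad
\langle u,(P-P_0)u_0\rangle=(\mathbf 1_{\omega\le E}-\mathbf 1_{\omega_0\le E})\langle u,u_0\rangle .
\]
Summing squares over two eigenbases gives, for every $\eta>0$,
\[
\|P-P_0\|_2^2\le\#\{\omega_0:|\omega_0-E|\le\eta\}+\eta^{-2}\tr V^2 .
\]
The limiting spectral law of $H_0$ has no atoms. Letting $d\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{eq:PP}
\|P-P_0\|_2=o(d),\qquad\text{and hence}\qquad d^{-2}\tr P\to\nu .
\end{equation}

Let $Z$ be a standard Gaussian vector in $\mathbb C^d\otimes\mathbb C^d$, and regard $Z$, $PZ$ and $P_0Z$ as $d\times d$ matrices. Let $s_i$ and $s_i^0$ be the ordered singular values of $PZ/\sqrt d$ and $P_0Z/\sqrt d$. With $\zeta(s)=s^2\ln s^2$, Lemma~\ref{l:trace} gives
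\[
\E[S]=\psi_0(\tr P+1)-\ln d-\frac{d^2}{\tr P}\cdot\frac1d\,\E\sum_i\zeta(s_i),
\]
and the same formula holds for $P_0$. By the case $V=0$, the quantity $d^{-1}\E\sum_i\zeta(s_i^0)$ converges. It is thus enough to show that $d^{-1}\E\sum_i|\zeta(s_i)-\zeta(s_i^0)|\to0$.

Mirsky's inequality~\cite{Bhatia} says that the Euclidean distance between the ordered singular values of two matrices is at most their Hilbert--Schmidt distance. With~\eqref{eq:PP}, it gives
\[
\frac1d\,\E\sum_i(s_i-s_i^0)^2\le\frac{\|P-P_0\|_2^2}{d^2}\longrightarrow0 .
\]
Next, $PZ$ is a conditional expectation of $Z$. By Jensen's inequality, $\E\|PZ\|_4^4\le\E\|Z\|_4^4=2d^3$. Hence $d^{-1}\E\sum_is_i^4\le2$, and likewise for $s_i^0$. Finally, $|\zeta(s)-\zeta(s')|$ is at most a constant times $(1+s^2+s'^2)|s-s'|$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:univ}]
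Here $\kappa=1$, $\nu=\int(1-G_A)\dd G_A=1/2$ and $\phi(t)=t\ee^{-1/t}$. With $y=1/t$, the integral in~\eqref{eq:limit} becomes
\[
\int_0^\infty\Big(\frac{\ee^{-y}-1+y}{y^3}-\frac1{2y(1+y)}\Big)\dd y=\lim_{s\downarrow0}\Big(\Gamma(s-2)-\frac\pi{2\sin\pi s}\Big)=\frac34-\frac\gamma2 ,
\]
where we inserted a factor $y^s$ in order to integrate the two terms separately. This proves~\eqref{eq:univ}.

Let $P_*$ be the projection onto the span of $|i\rangle\otimes|j\rangle$ with $i+j\le d+1$. By Lemma~\ref{l:law}, the normalized vector $P_*Z$ has the BKM spectrum with $m=d$ and $\alpha=0$. By~\eqref{eq:shape}, this triangle differs from the diagram of $P_0$ in $o(d^2)$ boxes, so $\|P-P_*\|_2=o(d)$. Since $\|P_*Z\|_2^2/d^2\to1/2$ in probability, the distance between the normalizations of $PZ$ and $P_*Z$ tends to zero in probability. By Mirsky's inequality and the Cauchy--Schwarz inequality, $\sum_i|\lambda_i-\lambda_i^*|$ is at most twice this distance. The sum is bounded by $2$, so its mean tends to zero.
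\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:bound}]
Choose $m$ with $m(m+1)/2\le N<(m+1)(m+2)/2$. By the proof of Corollary~\ref{c:max}, the maximum is attained by the diagram with rows $n_i=\mu_i^*\in\{m+1-i,\,m+2-i\}$, $i\le m$. Realize this diagram with $d=m+1$, $\epsilon_i^A=-n_i/d$, $\epsilon_j^B=j/d$ and $E=0$. The limiting laws are uniform on $[-1,0]$ and on $[0,1]$, so $h\equiv1$. Now apply~\eqref{eq:univ}, with $\ln d=\frac12\ln(2N)+o(1)$.
\end{proof}

\appendix
\section{Three special diagrams}\label{app}

Here we derive the special cases of Theorem~\ref{t:page} listed in Section~\ref{sec:main}.

\subsection{Rectangle}
For $m$ rows of length $n\ge m$, the parameters are $a_j=n+1-j$. The product in~\eqref{eq:main} telescopes, and
\[
\Phi(k)-k+m=\frac{k(k+n-m)}{k+n}-k+m=\frac{mn}{k+n}.
\]
Thus $\E[S]=\sum_{k\ge1}\big(\frac1{k+n}-\frac1{k+mn}\big)-\frac{m-1}{2n}$, which is~\eqref{eq:page}.

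\subsection{Staircase}
Let all parameters equal $\alpha+1$, and put $y=z-\alpha-1$. The coefficient of $y^{-i-1}$ in $(y+\alpha+1)(1+1/y)^m$ is $(\alpha+1)\binom m{i+1}+\binom m{i+2}$. Inserting this in~\eqref{eq:finite} gives~\eqref{eq:SW}. To obtain the form printed in~\cite{SW}, substitute $\psi_0(z+1)=\psi_0(z)+1/z$ in~\eqref{eq:T}. The term $1/z$ contributes $-Q(0)=m$. So the polygamma arguments become $\alpha+1$, and $m(m-1)/2$ becomes $m(m+1)/2$.

\subsection{Square with a corner removed}
The blockade diagram has $p$ rows of length $n$ and $n-p$ rows of length $p$. For $n\le2p$, formula~\eqref{eq:rows} gives $m=n$ and
\[
\Phi(k)-k+n=\frac{k^2(k+2p-n)}{(k+p)^2}-k+n=\frac N{k+p}-\frac{p^2(n-p)}{(k+p)^2}.
\]
Summing over $k$ in~\eqref{eq:main} gives~\eqref{eq:block}.

\begin{thebibliography}{99}

\bibitem{AvMW}
Adler, M., van Moerbeke, P., Wang, D.: Random matrix minor processes related to percolation theory. Random Matrices Theory Appl. \textbf{2}, 1350008 (2013)

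\bibitem{Bhatia}
Bhatia, R.: Matrix Analysis. Springer, New York (1997)

\bibitem{BD}
Bianchi, E., Don\`a, P.: Typical entanglement entropy in the presence of a center: Page curve and its variance. Phys. Rev. D \textbf{100}, 105010 (2019)

\bibitem{BHK}
Bianchi, E., Hackl, L., Kieburg, M.: The Page curve for fermionic Gaussian states. Phys. Rev. B \textbf{103}, L241118 (2021)

\bibitem{Review}
Bianchi, E., Hackl, L., Kieburg, M., Rigol, M., Vidmar, L.: Volume-law entanglement entropy of typical pure quantum states. PRX Quantum \textbf{3}, 030201 (2022)

\bibitem{Cheliotis}
Cheliotis, D.: Triangular random matrices and biorthogonal ensembles. Stat. Probab. Lett. \textbf{134}, 36--44 (2018)

\bibitem{CLM}
Cunden, F.D., Ligab\`o, M., Monni, T.: Random matrices associated to Young diagrams. Random Matrices Theory Appl. \textbf{12}, 2350009 (2023)

\bibitem{DH}
Dykema, K., Haagerup, U.: DT-operators and decomposability of Voiculescu's circular operator. Amer. J. Math. \textbf{126}, 121--189 (2004)

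\bibitem{FeraySniady}
F\'eray, V., \'Sniady, P.: Asymptotics of characters of symmetric groups related to Stanley character formula. Ann. Math. \textbf{173}, 887--906 (2011)

\bibitem{FS}
Foata, D., Sch\"utzenberger, M.-P.: On the rook polynomials of Ferrers relations. In: Combinatorial Theory and its Applications II, pp. 413--436. North-Holland, Amsterdam (1970)

\bibitem{Foong}
Foong, S.K., Kanno, S.: Proof of Page's conjecture on the average entropy of a subsystem. Phys. Rev. Lett. \textbf{72}, 1148--1151 (1994)

\bibitem{Forrester}
Forrester, P.J.: Log-gases and Random Matrices. Princeton University Press, Princeton (2010)

\bibitem{FR}
Forrester, P.J., Rains, E.M.: Interpretations of some parameter dependent generalizations of classical matrix ensembles. Probab. Theory Relat. Fields \textbf{131}, 1--61 (2005)

\bibitem{FW}
Forrester, P.J., Wang, D.: Muttalib-Borodin ensembles in random matrix theory -- realisations and correlation functions. Electron. J. Probab. \textbf{22}, 1--43 (2017)

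\bibitem{GJW}
Goldman, J.R., Joichi, J.T., White, D.E.: Rook theory. I. Rook equivalence of Ferrers boards. Proc. Amer. Math. Soc. \textbf{52}, 485--492 (1975)

\bibitem{GLTZ}
Goldstein, S., Lebowitz, J.L., Tumulka, R., Zangh\`i, N.: Canonical typicality. Phys. Rev. Lett. \textbf{96}, 050403 (2006)

\bibitem{HC}
Harish-Chandra: Differential operators on a semisimple Lie algebra. Amer. J. Math. \textbf{79}, 87--120 (1957)

\bibitem{IZ}
Itzykson, C., Zuber, J.-B.: The planar approximation. II. J. Math. Phys. \textbf{21}, 411--421 (1980)

\bibitem{KLW}
Keating, J.P., Linden, N., Wells, H.J.: Spectra and eigenstates of spin chain Hamiltonians. Commun. Math. Phys. \textbf{338}, 81--102 (2015)

\bibitem{Macdonald}
Macdonald, I.G.: Symmetric Functions and Hall Polynomials, 2nd edn. Oxford University Press, Oxford (1995)

\bibitem{Miller}
Miller, H.J.D.: Entropy-based random quantum states. arXiv:2511.01988

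\bibitem{MCL}
Morampudi, S.C., Chandran, A., Laumann, C.R.: Universal entanglement of typical states in constrained systems. Phys. Rev. Lett. \textbf{124}, 050602 (2020)

\bibitem{Page}
Page, D.N.: Average entropy of a subsystem. Phys. Rev. Lett. \textbf{71}, 1291--1294 (1993)

\bibitem{PSW}
Popescu, S., Short, A.J., Winter, A.: Entanglement and the foundations of statistical mechanics. Nat. Phys. \textbf{2}, 754--758 (2006)

\bibitem{Kumar}
Sarkar, A., Kumar, S.: Bures-Hall ensemble: spectral densities and average entropies. J. Phys. A: Math. Theor. \textbf{52}, 295203 (2019)

\bibitem{SW}
Sohail, Wei, L.: Average entropy of Bogoliubov-Kubo-Mori random state ensemble. arXiv:2606.17960

\bibitem{Vidal}
Vidal, G.: Entanglement monotones. J. Mod. Opt. \textbf{47}, 355--376 (2000)

\bibitem{Wei}
Wei, L.: Proof of Sarkar-Kumar's conjectures on average entanglement entropies over the Bures-Hall ensemble. J. Phys. A: Math. Theor. \textbf{53}, 235203 (2020)

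\end{thebibliography}
\end{document}
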